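# Segmented Regression to Accuracy ε Takes Time n + 1/ε, Unless One Extra Piece Is Allowed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely a fast algorithm can approach the least squares estimator for segmented regression. Dynamic programming (DP) finds the best $k$-piecewise linear fit to $n$ samples in quadratic time. Acharya, Diakonikolas, Li, and Schmidt gave nearly-linear time estimators that use $2k+1$ pieces and have weaker error guarantees.

We determine the limit of such algorithms under the Orthogonal Vectors conjecture. Up to factors that are polynomial in $k$ and the dimension and subpolynomial in $n$, the time needed to find a $k$-piece fit within a factor $1+\epsilon$ of optimal is $\min\{n^2,\ n+1/\epsilon\}$. The lower bound holds already for $k=3$, and the matching algorithm improves the previous bound of $n+1/\epsilon^2$. One additional piece removes the barrier: in nearly-linear time, we find a $(k+1)$-piece fit that is at least as good as the output of the DP on every input.

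## 1 Introduction

In *segmented regression*, we observe pairs $(\mathbf x_i,y_i)$ and model the responses by a function that is linear on each of $k$ unknown intervals. The classical estimator minimizes the sum of squared residuals and is computed by dynamic programming [Bel61, BP98]. It needs no knowledge of the noise level and is very robust to misspecification: its root mean squared error exceeds that of the best $k$-piece model only by an additive noise term. Its drawback is a running time quadratic in the sample size.

Acharya, Diakonikolas, Li, and Schmidt [ADLS16] showed that greedy merging gives a useful estimator in nearly-linear time. Their guarantees concede three things to the DP. The output has $2k+1$ pieces, the error contains a term of order $\sqrt{k/n}$, and the misspecification error is multiplied by a constant. This paper asks which concessions are necessary.

Some concession is necessary, but a very small one suffices. If we insist on $k$ pieces, accuracy must be paid for with time, and we determine the exponent of this tradeoff. If we allow $k+1$ pieces, nothing else has to be given up.

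## 2 Preliminaries

We use the model of [ADLS16]. The samples $(\mathbf x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i\in[n]$, are sorted by the first coordinate of $\mathbf x_i$. A function is *$k$-piecewise linear* if this coordinate can be divided into at most $k\le n$ intervals, on each of which the function has the form $\langle\theta,\mathbf x\rangle$.

Samples with equal first coordinates cannot be separated, so we group them into *positions* $1,\dots,p$. We call $0,\dots,p$ *boundaries* and write $(a,b]$ for the positions $a+1,\dots,b$. For an interval $I$ with data matrix $\mathbf X_I$ and responses $\mathbf y_I$, let
$$q_I(\theta)=\|\mathbf y_I-\mathbf X_I\theta\|^2,\qquad w(I)=\min_\theta q_I(\theta),\qquad G_I=\mathbf X_I^T\mathbf X_I .$$
The function $w$ is nonnegative and superadditive on disjoint intervals, and hence monotone.

**Definition 1.** The *cost* of a fit is its sum of squared residuals. The cost of a partition is the sum of $w$ over its pieces. We write $E_k$ for the least cost achievable with at most $k$ pieces. A *$(1+\epsilon)$-approximation* has at most $k$ pieces and cost at most $(1+\epsilon)E_k$.

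We assume that $\mathbf X$ has integer entries of magnitude at most $U$, which covers all fixed-point designs after rescaling. The responses are arbitrary reals. We set $\Lambda=d^2\log(2ndU)$, and $\widetilde O$ hides factors polylogarithmic in $n,d,U$, and $1/\epsilon$.

Our lower bounds use the following conjecture directly. They do not assume the Strong Exponential Time Hypothesis.

**Conjecture 2** (Orthogonal Vectors [Wil05, ABDN18]). *For no $\gamma>0$ can a randomized algorithm decide in time $N^{2-\gamma}\mathrm{poly}(D)$ whether two lists of $N$ vectors in $\{0,1\}^D$ contain an orthogonal pair, one vector from each list.*

### 2.1 Our Contributions

**Theorem 3** (informal statement of Theorem 11). *Under Conjecture 2, for every $k\ge3$ and $\epsilon\ge 1/n^2$, computing a $(1+\epsilon)$-approximation requires time $(1/\epsilon)^{1-o(1)}$.*

In particular, the quadratic running time of the DP is necessary. For $k\le2$ a linear scan suffices. The proof makes the two endpoints of one piece select a pair of vectors, and the cost of that piece reveals their distance.

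The lower bound is tight throughout its range.

**Theorem 4** (informal statement of Theorems 16 and 17). *The deterministic algorithm ButterflyDP computes a $(1+\epsilon)$-approximation in time $\widetilde O(n+k^2/\epsilon)\cdot\mathrm{poly}(d)$.*

The reason is that the two endpoints of a piece interact weakly. Suppose that moving them changes the second moments of the piece by relative amounts $\alpha$ and $\beta$. Then the two effects on the cost are additive up to relative error $O(\alpha\beta)$. We can therefore trade resolution at one endpoint for resolution at the other.

The lower bound is also tight in the number of pieces.

**Theorem 5** (informal statement of Theorems 12 and 13). *The deterministic algorithm CoreFit computes a fit with at most $k+1$ pieces and cost at most $E_k$ in time $\widetilde O(nk^2)\cdot\mathrm{poly}(d)$.*

Here each piece is fitted while ignoring a small fringe at either end. If this hurts, then some fringe is fitted badly, and giving that fringe its own piece repays the loss on all $k$ pieces.

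These results have two limitations. The lower bound needs the dimension to grow, although $d=2^{O(\log^*n)}$ suffices under the logarithmic-dimension form of the conjecture. Also, our running times depend more heavily on $k$ and $d$ than greedy merging does, and we do not claim that this dependence is optimal.

### 2.2 Comparison to prior work

**Approximate dynamic programming.** Guha, Koudas, and Shim [GKS06] approximate histograms in time $O(n)+\widetilde O(k^3/\epsilon^2)$. Tatti [Tat19] made their scheme strongly polynomial for any monotone interval cost, including $w$, and also gave a scheme with $O(nk^2/\epsilon)$ cost evaluations. Lokshtanov, Suri, and Xue [LSX21] approximate the penalized problem for polynomials of fixed degree in time $O((n/\epsilon)\log(1/\epsilon))$.

Small values of $\epsilon$ are the relevant ones for regression. As [ADLS16] observe, a constant-factor approximation gives no statistical guarantee by itself, because $E_k$ is typically of order $n$ times the noise variance. Transferring the guarantee of the DP calls for $\epsilon$ of order $1/n$, for fixed $k$ and up to logarithms. At that accuracy all the bounds above are quadratic, and ours is nearly linear. The table omits logarithms and factors polynomial in $k$ and $d$.

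| Algorithm | Pieces | Cost at most | Time |
|---|---|---|---|
| Exact DP | $k$ | $E_k$ | $n^2$ |
| [GKS06, Tat19] | $k$ | $(1+\epsilon)E_k$ | $\min\{n+1/\epsilon^2,\ n/\epsilon\}$ |
| ButterflyDP | $k$ | $(1+\epsilon)E_k$ | $n+1/\epsilon$ |
| CoreFit | $k+1$ | $E_k$ | $n$ |

**Estimators with more pieces.** The multidimensional extension of greedy merging [DLV20] retains the $\sqrt{k/n}$ term. For piecewise polynomials, Dyadic CART [Don97, CG21] quickly attains the rate $k/n$ up to logarithms by competing with partitions into $O(k\log n)$ pieces. Splitting each piece at a dyadic midpoint is a folklore way to reach cost $E_k$ with $2k$ pieces. Theorem 5 reduces the excess to one piece, and Theorem 3 shows that it cannot be zero.

**Techniques.** Our reduction starts from the furthest pair problem, whose hardness is studied in [Wil18, Che20, SXY26]. The clocks below are sums of online leverage scores, and their determinant bound follows the standard argument, as in [CMP16]. Lemma 15 is a $(\min,+)$ version of the butterfly scheme for oscillatory sums [MB96, CDY09]. It plays the role that matrix searching [AKMSW87] plays for Monge costs.

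### 2.3 Agnostic guarantees

Suppose that $y_i=f(\mathbf x_i)+\xi_i$, where $f$ is arbitrary and the $\xi_i$ are i.i.d., centered, and sub-Gaussian with variance proxy $\sigma^2$. We identify a function with its vector of values on the design. Let $\mathrm{MSE}(g)=\|g-f\|^2/n$, let $\mathrm{OPT}_k$ be its minimum over $k$-piecewise linear $g$, and let $r$ be the rank of $\mathbf X$. In Section 6 we show that, with probability $0.99$, CoreFit satisfies
$$\sqrt{\mathrm{MSE}(\hat f)}\le\sqrt{\mathrm{OPT}_k}+O\Big(\sigma\sqrt{\tfrac{kr+k\log(en/k)}{n}}\Big).$$
With $k$ pieces, the leading constant $1$ requires essentially quadratic time, and the constant $1+\epsilon$ obeys the tradeoff above.

### 2.4 Mathematical Preliminaries

**Fact 6** (see the proof of Theorem 2.2 in [Rig15]). *The projection of $\xi$ onto a fixed $m$-dimensional subspace has norm $O(\sigma\sqrt{m+\log(1/\delta)})$ with probability $1-\delta$.*

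**Fact 7** ([GS07]; [Tat19, Section 4]). *A partition into at most $k$ intervals that minimizes the largest value of $w$ can be found with $O(k^2\log^2n)$ evaluations of $w$. Its cost is at most $kE_k$.*

**Clocks.** We measure the growth of an interval by the growth of its second moments.

**Definition 8.** Let $M_0\preceq\dots\preceq M_\ell$ be positive semidefinite, with $\ell\le n$. Their *clock* starts at $t_0=0$. If $M_{j+1}$ has larger rank than $M_j$, then $t_{j+1}-t_j=1$. Otherwise, $t_{j+1}-t_j$ is $\min\{1,\tau_j\}$ rounded up to a multiple of $1/n$, where $\tau_j=\mathrm{tr}\big(M_j^+(M_{j+1}-M_j)\big)$.

Let $\Gamma_I=[\mathbf X_I\ \mathbf y_I]^T[\mathbf X_I\ \mathbf y_I]$, and let $\mathbf e$ be the last basis vector of $\mathbb R^{d+1}$.

**Lemma 9.** *(a) If $i\le j$ and $t_j-t_i<1$, then $M_j-M_i\preceq 2(t_j-t_i)M_i$.*

*(b) Let $I_0\subseteq\dots\subseteq I_\ell$ be intervals. The clock of the matrices $G_{I_j}$ satisfies $t_\ell=O(\Lambda)$. So does the clock of the matrices $\Gamma_{I_j}+\mu\,\mathbf{ee}^T$, provided that $\mu>0$ and $w(I_\ell)\le2n\mu$.*

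*Proof.* (a) Every increment between $i$ and $j$ is below $1$. So the rank is constant, $M_{h+1}\preceq(1+\tau_h)M_h$, and $\tau_h\le t_{h+1}-t_h$. Multiply these inequalities and use $\exp(x)\le1+2x$ on $[0,1]$.

(b) Write $\mathrm{pdet}$ for the product of the nonzero eigenvalues. At a step that preserves the rank,
$$\min\{1,\tau_j\}\le2\ln(1+\tau_j)\le2\ln\frac{\mathrm{pdet}\,M_{j+1}}{\mathrm{pdet}\,M_j}.$$
Up to sign, $\mathrm{pdet}\,G_I$ is a nonzero coefficient of the characteristic polynomial of an integer matrix. Hence $1\le\mathrm{pdet}\,G_I\le(ndU^2)^d$. There are at most $d+1$ runs of constant rank, and each contributes $O(d\log(2ndU))$ by telescoping. Rank increases and rounding add at most $d+1$.

The matrix $\Gamma_I+\mu\,\mathbf{ee}^T$ has kernel $\ker G_I\times\{0\}$. By the Schur complement formula, its pseudo-determinant is $(w(I)+\mu)\,\mathrm{pdet}\,G_I$. The extra factor adds at most $2\ln(1+2n)$ to the clock. ∎

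**The boundary tree.** Fix a balanced binary tree with leaves $0,\dots,p$. For an internal node $\nu$, let $\mathcal A_\nu$ and $\mathcal B_\nu$ be the leaves below its left and right child. Put $m_\nu=\max\mathcal A_\nu$ and $J_\nu=(\min\mathcal A_\nu,\max\mathcal B_\nu]$. Nodes of equal depth have disjoint intervals $J_\nu$. Each nonempty interval $(a,b]$ *belongs* to the unique node with $a\in\mathcal A_\nu$ and $b\in\mathcal B_\nu$.

Our algorithms give each node a left clock $s_a$ for the intervals $(a,m_\nu]$ and a right clock $t_b$ for the intervals $(m_\nu,b]$. Both run away from $m_\nu$. A *left cell of width $\eta$* is a nonempty level set of $\lfloor s_a/\eta\rfloor$, and right cells are defined likewise. Every cell consists of consecutive boundaries.

### 2.5 Runtime conventions

We count arithmetic operations. Given prefix sums of the second moments, we can compute $q_I(\theta)$, $w(I)$, a minimizer of $q_I$, or a clock increment in time $O(d^3)$. We call any of these an *evaluation*.

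If the responses are also integers bounded by $U$, all numbers in our algorithms have $\mathrm{poly}(k,d,\log(nU/\epsilon))$ bits. Thus the upper and lower bounds also match in bit complexity.

## 3 A lower bound for approximating the least squares estimator

### 3.1 The hard instance

Let $u_1,\dots,u_N,v_1,\dots,v_N\in\mathbb Z^D$ have squared norms at most $R$, where $N\ge2$ and $R\ge1$. A *furthest pair* is a pair $(a,b)$ maximizing $\|u_a-v_b\|^2$. Set
$$H=\big\lceil\sqrt{32R(N+D)}\,\big\rceil,\qquad W=H^3 .$$
We first construct an ordered list of samples $(\mathbf x,y)$, each in its own position, and add the partition coordinate afterwards. Let $e_0,\dots,e_D$ be the standard basis of $\mathbb R^{D+1}$. We use four kinds of blocks, in which $j$ runs from $1$ to $D$.

- **Wall:** $(We_0,W)$, then all $(We_j,0)$, then $(We_0,W)$.
- **Left step $t$:** $(e_0,0)$, then all $(e_j,\ u_{t,j}-u_{t+1,j})$, then $(e_0,1)$.
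- **Center:** $(We_0,0)$, then all $(He_j,0)$ and $(e_j,\ u_{N,j}-v_{N,j})$, then $(We_0,0)$.
- **Right step $t$:** $(e_0,1)$, then all $(e_j,\ v_{t+1,j}-v_{t,j})$, then $(e_0,0)$.

The list consists of a wall, left steps $1,\dots,N-1$, the center, right steps $N-1,\dots,1$, and another wall. It ends with $k-3$ samples that alternate between $(We_0,0)$ and $(We_0,W)$, starting with the former. We may lengthen the list by repeating its first sample.

To add the partition coordinate, replace the $i$-th sample $(\mathbf x,y)$ by the two samples $((i,\mathbf x),y)$ and $((i,-\mathbf x),-y)$. Under a parameter $(c,\theta)$, their joint cost is $2(y-\langle\theta,\mathbf x\rangle)^2+2c^2i^2$. So $c=0$ is optimal and the cost of every partition exactly doubles. It therefore suffices to analyze the original list.

The final instance has dimension $D+2$. Its size $n$ can be any even number above a threshold of order $ND+k$.

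### 3.2 Analysis of the hard instance

**Theorem 10.** *Let $k\ge3$ and $\epsilon\le1/(2000R^2N(N+D))$. Then the breakpoints of any $(1+\epsilon)$-approximation for this instance identify a furthest pair.*

*Proof.* Define
$$Z=2(N-1)+\|u_N-v_N\|^2+\sum_{t<N}\big(\|u_t-u_{t+1}\|^2+\|v_t-v_{t+1}\|^2\big)\le10RN .$$
A piece containing both $(We_0,0)$ and $(We_0,W)$ costs at least $W^2/2>Z+1$. Call a partition with at most $k$ pieces *separating* if it has no such piece. The list switches $k-1$ times between these two kinds of samples. So a separating partition has one breakpoint between the first wall and the center, one between the center and the second wall, and $k-3$ forced breakpoints at the end.

Fix a separating partition. Consider the *reference fit*, which uses the parameter $e_0$ on pieces containing $(We_0,W)$ and the parameter $0$ on the others. Every sample with a coordinate $W$ or $H$ in the blocks above has residual zero, as do the last $k-3$ samples. The first and last samples of a step together cost $1$ if the step lies in one piece, and $2$ if a breakpoint cuts it. Thus the reference fit costs $Z$ plus the number of cut steps.

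Each $\mathbf x_i$ has only one nonzero coordinate. If $z_i$ denotes the reference residual, optimizing the parameters lowers the cost by exactly
$$\sum_{\text{pieces }I}\ \sum_{j=0}^D\frac{\big(\sum_{i\in I}x_{ij}z_i\big)^2}{\sum_{i\in I}x_{ij}^2},\tag{1}$$
where only the first three pieces contribute.

The three terms with $j=0$ are each at most $4N^2/W^2$. For $j\ge1$ the inner sums telescope to a difference of two input entries, so the numerators are at most $4R$. In the first and third piece the denominators are at least $W^2$. Hence all terms other than those with $j\ge1$ in the middle piece sum to at most
$$\frac{12N^2+8DR}{W^2}\le\frac1{4H^2}.$$
The remaining terms sum to at most $4DR/H^2\le1/8$. Consequently, a separating partition that cuts a step costs at least $Z+1/2$.

The other separating partitions are indexed by $(a,b)\in[N]^2$. In the partition $\mathcal P_{ab}$, the middle piece consists of the center, the left steps $t\ge a$, and the right steps $t\ge b$. The inner sums in (1) for this piece, over $j\ge1$, form the vector
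$$(u_a-u_N)+(u_N-v_N)+(v_N-v_b)=u_a-v_b .$$
Their common denominator lies in $[H^2,H^2+2N]$. Replacing it by $H^2$ increases (1) by at most $8RN/H^4\le1/(4H^2)$. Dropping the other terms decreases (1) by at most $1/(4H^2)$. Therefore
$$\Big|\mathrm{cost}(\mathcal P_{ab})-Z+\frac{\|u_a-v_b\|^2}{H^2}\Big|\le\frac1{4H^2}.$$

Squared distances are integers, and $E_k\le Z$. So every partition other than $\mathcal P_{ab}$ for a furthest pair $(a,b)$ costs at least $E_k+1/(2H^2)$. Since $H^2\le64R(N+D)$, we have $\epsilon E_k\le1/(200R(N+D))<1/(2H^2)$, which proves the claim. ∎

**Theorem 11.** *Assume Conjecture 2, and fix $k\ge3$, $\alpha\in(1,2]$, and $\gamma>0$. No algorithm with running time $n^{\alpha-\gamma}\mathrm{poly}(d)$ computes a $(1+n^{-\alpha})$-approximation with probability $2/3$. This holds even when all inputs are integers of magnitude $n^{O(1)}$.*

*Proof.* Take an Orthogonal Vectors instance. We may assume $D\le N$, since otherwise brute force takes time $\mathrm{poly}(D)$. Map each vector $u$ in the first list to $(u,\mathbf 1-u,\mathbf 0)$ and each $v$ in the second to $(v,\mathbf 0,\mathbf 1-v)$. The images have squared norm $D$ and squared distance $2D-2\langle u,v\rangle$, so a furthest pair decides the instance.

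Choose an even $n=\Theta((DN)^{2/\alpha})$ with a sufficiently large implied constant. Because $\alpha\le2$, this is large enough for the construction, and $\epsilon=n^{-\alpha}$ satisfies the hypothesis of Theorem 10. Building and solving the instance takes time
$$\big(N^{2/\alpha}+N^{2-2\gamma/\alpha}\big)\,\mathrm{poly}(D),$$
contradicting Conjecture 2. ∎

**Lower dimension.** Suppose that for every $\gamma>0$, Orthogonal Vectors needs time $N^{2-\gamma}$ in some dimension $c\log N$. Chen [Che20, Lemma 1.17 of the arXiv version] reduces such an instance, in time $N^{1+o(1)}$, to $N^{o(1)}$ orthogonality instances over the integers. These have dimension $2^{O(\log^*N)}$ and entries of magnitude $N^{o(1)}$.

Replace each vector by its tensor square. Using four new coordinates for each list and the four-square theorem, pad all squared norms to a common $R=N^{o(1)}$. The squared distances become $2R-2\langle u,v\rangle^2$. The proof above then gives Theorem 11 with $d=2^{O(\log^*n)}$.

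## 4 A simple algorithm with one extra piece

### 4.1 The core fitting algorithm

At each node, take the clocks of $G_{(a,m_\nu]}$ and $G_{(m_\nu,b]}$, and form cells of width $\eta=1/(4k)$. Let $I=(a,b]$ belong to $\nu$. Let $a^\circ$ be the largest element of the cell of $a$, and $b^\circ$ the smallest element of the cell of $b$.

The *core* of $I$ is $(a^\circ,b^\circ]$. Its *fringes* are the possibly empty intervals $I^-=(a,a^\circ]$ and $I^+=(b^\circ,b]$. Lemma 9(a), applied on both sides of $m_\nu$, gives
$$G_{I^-}+G_{I^+}\preceq2\eta\,G_I.\tag{2}$$

**Algorithm 1: CoreFit$(k)$**

1. Compute the clocks and cells, and fix one least squares parameter for every core.
2. Declare two kinds of fitted pieces *admissible*: any interval with the parameter of its core, and any nonempty fringe with its own least squares parameter.
3. Return the cheapest fit made of at most $k+1$ admissible pieces.

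### 4.2 Runtime of CoreFit

**Theorem 12.** *CoreFit can be implemented in time $O(nk^2\Lambda d^3\log n)=\widetilde O(nk^2d^5)$.*

*Proof.* Let $C_j(b)$ be the least cost of covering $(0,b]$ by at most $j$ admissible pieces. We show how to compute $C_j$ from $C_{j-1}$. There are $O(n\log n)$ fringes, and we try each one.

All intervals with endpoints in a given left cell $S$ and right cell $T$ of $\nu$ share a parameter $\theta$. For $b\in T$, the best of them gives the value
$$\min_{a\in S}\big(C_{j-1}(a)+q_{(a,m_\nu]}(\theta)\big)+q_{(m_\nu,b]}(\theta).$$
The minimum does not depend on $b$, so this pair of cells needs $O(|S|+|T|)$ evaluations. By Lemma 9(b), a node has $O(k\Lambda)$ cells. Each boundary lies below $O(\log n)$ nodes, so each of the $k+1$ layers takes $O(nk\Lambda\log n)$ evaluations. ∎

### 4.3 Analysis of CoreFit

**Theorem 13.** *The fit returned by CoreFit has cost at most $E_k$.*

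*Proof.* Fix a piece $I$ of an optimal partition, and let $\theta$ be the parameter of its core. Define the loss and the two gains
$$\Delta=q_I(\theta)-w(I),\qquad g^\pm=q_{I^\pm}(\theta)-w(I^\pm).$$
Put $\mathbf z=\mathbf y-\mathbf X\theta$. Then $g^\pm$ is the squared norm of the projection of $\mathbf z_{I^\pm}$ onto the column space of $\mathbf X_{I^\pm}$.

Let $\theta+\phi$ minimize $q_I$. The normal equations for $I$ and for its core give
$$G_I\phi=\mathbf X_I^T\mathbf z_I=\mathbf X_{I^-}^T\mathbf z_{I^-}+\mathbf X_{I^+}^T\mathbf z_{I^+}.$$
By Cauchy–Schwarz and (2),
$$\Delta=\phi^TG_I\phi\le\|\mathbf X_{I^-}\phi\|\sqrt{g^-}+\|\mathbf X_{I^+}\phi\|\sqrt{g^+}\le\sqrt{2\eta\Delta}\,\sqrt{g^-+g^+}.$$
Hence $\Delta\le2\eta(g^-+g^+)$.

Let $g$ be the largest gain among the at most $2k$ fringes of the optimal partition. With core parameters, that partition costs at most $E_k+4k\eta g=E_k+g$. If $g=0$, we are done.

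Otherwise, split off the fringe attaining $g$ and give it its own least squares parameter. The rest of its piece belongs to the same node and has the same core, so it remains admissible with the same parameter. The new fit has at most $k+1$ admissible pieces, and its cost is lower by exactly $g$. ∎

## 5 A matching algorithm with k pieces

### 5.1 Weak interaction between endpoints

For positive semidefinite $M$, define $\Psi(M)=\min\{z^TMz:\langle z,\mathbf e\rangle=-1\}$. This function is monotone and homogeneous of degree one, and $\Psi(\Gamma_I+\mu\,\mathbf{ee}^T)=w(I)+\mu$.

**Lemma 14.** *Suppose that $M\succeq\mu\,\mathbf{ee}^T$ for some $\mu>0$, that $0\preceq A\preceq\alpha M$, and that $0\preceq B\preceq\beta M$. Then*
$$|\Psi(M+A+B)-\Psi(M+A)-\Psi(M+B)+\Psi(M)|\le2\alpha\beta\,\Psi(M+A+B).$$

*Proof.* The kernel of $M$ is orthogonal to $\mathbf e$ and is annihilated by $A$ and $B$. We may therefore restrict to the range of $M$ and assume that $M$ is invertible.

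For $s,t\in[0,1]$, let $Q=M+sA+tB$ and $g=\mathbf e^TQ^{-1}\mathbf e$, so that $\Psi(Q)=1/g$. Define the unit vector $u=Q^{-1/2}\mathbf e/\sqrt g$. The matrices $\bar A=Q^{-1/2}AQ^{-1/2}$ and $\bar B=Q^{-1/2}BQ^{-1/2}$ have norms at most $\alpha$ and $\beta$. Differentiating gives
$$g_s=-g\,u^T\bar Au,\qquad g_t=-g\,u^T\bar Bu,\qquad g_{st}=2g\,u^T\bar A\bar Bu .$$
It follows that
$$\partial_s\partial_t\Psi(Q)=-\frac{g_{st}}{g^2}+\frac{2g_sg_t}{g^3}=-2\,\Psi(Q)\,u^T\bar A(\mathrm{Id}-uu^T)\bar Bu .$$
The absolute value is at most $2\alpha\beta\,\Psi(M+A+B)$. Integrate over the unit square. ∎

A bound of this product form lets us search a matrix while reading few of its entries.

**Lemma 15.** *Let a real matrix $F$ have columns $a$ and rows $b$, with sorted labels $s_a,t_b\in[0,1)$. Suppose that for all $a,a',b,b'$,*
$$|F(a,b)-F(a',b)-F(a,b')+F(a',b')|\le K\,|s_a-s_{a'}|\,|t_b-t_{b'}| .$$
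*For any integer $h\ge0$, we can find in every row an entry within $(h+1)2^{-h}K$ of the row minimum. This takes $O(\#\mathrm{rows}+\#\mathrm{columns}+(h+1)2^h)$ operations and entry evaluations.*

*Proof.* For $0\le\ell\le h$, a *box of level $\ell$* is a pair $(S,T)$ of dyadic subintervals of $[0,1)$, of lengths $2^{\ell-h}$ and $2^{-\ell}$. We require that $S$ contain a column label and $T$ a row label.

We choose a *winner* for every box, in order of level. At level $0$, the contenders are all columns labelled in $S$. At higher levels, they are the winners of the at most two boxes $(S',T')$ where $S'$ is a half of $S$ and $T'$ is the dyadic parent of $T$. The winner is the best contender in one arbitrary row labelled in $T$.

Every box has area $2^{-h}$. By hypothesis, the winner is thus within $2^{-h}K$ of the best contender in *every* row labelled in $T$. By induction, it is within $(\ell+1)2^{-h}K$ of the best column labelled in $S$. At level $h$ we have $S=[0,1)$, which gives the answers.

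Level $0$ reads one entry per column. Each later level has at most $2^h$ boxes and reads at most two entries per box. ∎

### 5.2 The butterfly dynamic program

The main subroutine receives $\epsilon\le1/4$ and a positive number $V\ge E_k$. Put $\lambda=V/k$. A node is *active* if $w(J_\nu)\ge\epsilon\lambda$, so ancestors of active nodes are active. For an active node, set
$$\mu_\nu=\min\{w(J_\nu),\lambda\},\qquad\epsilon_\nu=\epsilon\lambda/\mu_\nu\in[\epsilon,1].$$
At this node we keep only those $a\in\mathcal A_\nu$ with $w((a,m_\nu])\le2V$ and those $b\in\mathcal B_\nu$ with $w((m_\nu,b])\le2V$. We use the clocks of
$$L_a=\Gamma_{(a,m_\nu]}+\mu_\nu\mathbf{ee}^T,\qquad R_b=\Gamma_{(m_\nu,b]}+\mu_\nu\mathbf{ee}^T .$$
The intervals involved have cost at most $\min\{w(J_\nu),2V\}\le2k\mu_\nu$, so both clocks are $O(\Lambda)$ by Lemma 9(b). Note that $\Psi(L_a+R_b)=w((a,b])+2\mu_\nu$.

**Algorithm 2: Improve$(V,\epsilon)$**

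1. Mark the boundaries $0$ and $p$. At each active node $\nu$, mark $\min\mathcal B_\nu$ and the smallest element of each left cell of width $\epsilon_\nu/2$.
2. Set $C_0(0)=0$, and $C_0(b)=\infty$ for all other marked $b$.
3. For $j=1,\dots,k$, initialize $C_j=C_{j-1}$. The *columns* of a node $\nu$ are the marked $a\in\mathcal A_\nu$ with $C_{j-1}(a)<\infty$, and its *rows* are the marked $b\in\mathcal B_\nu$. Let $F(a,b)=C_{j-1}(a)+w((a,b])$. Process each node that has both rows and columns:
   - If it is inactive, propose to every row the column minimizing $C_{j-1}$.
   - If it is active, take the least $h$ with $16(h+1)2^{-h}\le\epsilon_\nu$. For each pair of a left and a right cell of width $1/2$, run Lemma 15 on the columns and rows in these cells. Use the clock values, translated into $[0,1)$, as labels. Propose the columns it finds.
   - Whenever $a$ is proposed to $b$, replace $C_j(b)$ by $\min\{C_j(b),F(a,b)\}$.
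4. Return the partition attaining $C_k(p)$.

**Algorithm 3: ButterflyDP$(k,\epsilon)$, for $0<\epsilon\le1$**

1. Compute the partition of Fact 7 and its cost $V$. If $V=0$, return it.
2. Run Improve$(V,\epsilon/36)$, obtaining a partition of cost $V'$.
3. If $V'>V/2$, return this partition. Otherwise set $V=V'$ and go to step 2.

### 5.3 Runtime of ButterflyDP

**Theorem 16.** *ButterflyDP runs in time $\widetilde O(nd^3+k^2\Lambda^2d^3/\epsilon)=\widetilde O(nd^3+k^2d^7/\epsilon)$.*

*Proof.* The initial $V$ is at most $kE_k$, so there are at most $1+\log_2k$ calls to Improve. Consider one call, and fix a depth of the tree.

At most $k-1$ intervals $J_\nu$ at this depth are cut by an optimal partition, and these have $\mu_\nu\le\lambda$. By superadditivity, the values $w(J_\nu)$ of the others sum to at most $E_k\le k\lambda$. Summing over all depths gives
$$\sum_{\nu\text{ active}}\frac1{\epsilon_\nu}=\sum_{\nu\text{ active}}\frac{\mu_\nu}{\epsilon\lambda}=O\Big(\frac{k\log n}\epsilon\Big).\tag{3}$$
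Thus $O(k\Lambda\log n/\epsilon)$ boundaries are marked. Computing the clocks and the marks takes $O(n\log n)$ evaluations.

In one layer, a marked boundary takes part in $O(\log n)$ nodes, and in $O(\Lambda)$ cell pairs at each of them. The row and column terms of Lemma 15, together with the inactive nodes, therefore need $\widetilde O(k\Lambda^2/\epsilon)$ evaluations. An active node has $O(\Lambda^2)$ cell pairs, each with $(h+1)2^h=\widetilde O(1/\epsilon_\nu)$. By (3), these terms also total $\widetilde O(k\Lambda^2/\epsilon)$. Multiplying by the $k$ layers gives the bound. ∎

### 5.4 Analysis of ButterflyDP

**Theorem 17.** *ButterflyDP returns a $(1+\epsilon)$-approximation.*

*Proof.* We first show that Improve$(V,\epsilon)$ returns a partition of cost at most $E_k+9\epsilon V$. If $I$ belongs to an active node $\nu$, then
$$\epsilon_\nu\big(w(I)+2\mu_\nu\big)\le\epsilon\,w(I)+3\epsilon\lambda.\tag{4}$$
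Indeed, either $\mu_\nu=\lambda$ and $\epsilon_\nu=\epsilon$, or $\mu_\nu=w(J_\nu)\ge w(I)$.

*Restricting to marked boundaries.* Move each breakpoint of an optimal partition to the nearest marked boundary at or to its left, and discard empty pieces. A piece $I=(a,b]$ becomes $(a',b']\subseteq(a',b]$. Let $I$ belong to $\nu$.

Suppose that $\nu$ is active. Both $a$ and $b$ are kept, because $w(I)\le V$. The boundaries $a'$ and $a$ lie in the same cell of width $\epsilon_\nu/2$, so $L_{a'}\preceq(1+\epsilon_\nu)L_a$ by Lemma 9(a). Hence $\Psi(L_{a'}+R_b)\le(1+\epsilon_\nu)\Psi(L_a+R_b)$. By (4), the cost of the piece rises by at most $\epsilon w(I)+3\epsilon\lambda$.

Suppose instead that $\nu$ is inactive. Let $\nu'$ be the highest inactive node on the path from $\nu$ to the root. Its leftmost leaf is marked, since that leaf is either $0$ or $\min\mathcal B_{\nu''}$ for an active ancestor $\nu''$. So $(a',b]\subseteq J_{\nu'}$, and the new piece costs less than $\epsilon\lambda$.

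Summing over the pieces, we obtain a partition $\mathcal P'$ with marked breakpoints and cost
$$E'\le(1+\epsilon)E_k+3\epsilon V\le E_k+4\epsilon V\le2V .$$

*Searching approximately.* Let $I=(a,b]$ be the $j$-th piece of $\mathcal P'$, and suppose that $C_{j-1}(a)$ is finite. We claim that
$$C_j(b)\le C_{j-1}(a)+(1+\epsilon)w(I)+3\epsilon\lambda.\tag{5}$$
If $I$ belongs to an inactive node, the proposed value is at most $C_{j-1}(a)+\epsilon\lambda$, and (5) holds.

Otherwise $I$ belongs to an active node $\nu$. Its endpoints are kept because $E'\le2V$. Let $S$ and $T$ be their cells of width $1/2$, and let $P$ be the minimum of $\Psi(L_{a_1}+R_{b_1})$ over $(a_1,b_1)\in S\times T$. The minimum is attained at the innermost pair, so by Lemma 9(a) all these values are at most $2P$.

Take $a_2\le a_1$ in $S$ and $b_1\le b_2$ in $T$. Apply Lemma 14 with
$$M=L_{a_1}+R_{b_1},\qquad A=L_{a_2}-L_{a_1},\qquad B=R_{b_2}-R_{b_1}.$$
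Lemma 9(a) permits $\alpha=2|s_{a_1}-s_{a_2}|$ and $\beta=2|t_{b_1}-t_{b_2}|$. The terms $C_{j-1}$ and $2\mu_\nu$ cancel in a mixed difference. Therefore $F$ satisfies the hypothesis of Lemma 15 on these cells with $K=16P$.

By the choice of $h$, the value proposed to $b$ is at most $F(a,b)+\epsilon_\nu P$. Since $P\le w(I)+2\mu_\nu$, inequality (4) gives (5).

Every finite $C_j(b)$ is the cost of an actual partition of $(0,b]$ into at most $j$ pieces. Applying (5) along $\mathcal P'$ gives
$$C_k(p)\le(1+\epsilon)E'+3\epsilon V\le E_k+9\epsilon V .$$

*The outer loop.* ButterflyDP always maintains $V\ge E_k$ and calls Improve with accuracy $\epsilon/36$. When it stops, $V<2V'$. Hence $V'\le E_k+\epsilon V'/2$, which implies $V'\le(1+\epsilon)E_k$. ∎

Theorems 11, 16, and 17, together with the exact DP, give the tradeoff $\min\{n^2,\ n+1/\epsilon\}$.

## 6 Optimal agnostic guarantees

We return to the statistical model of Section 2.3. Let
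$$\rho=\sigma\sqrt{\frac{kr+k\log(en/k)+\log(1/\delta)}n}.$$

**Theorem 18.** *For every $f$, the following hold with probability $1-\delta$. Neither algorithm needs to know $\sigma$.*

1. *CoreFit returns at most $k+1$ pieces and satisfies $\sqrt{\mathrm{MSE}(\hat f)}\le\sqrt{\mathrm{OPT}_k}+O(\rho)$.*
2. *ButterflyDP with accuracy $\min\{\epsilon,1/n\}$ returns at most $k$ pieces in time $\widetilde O(k^2d^7(n+1/\epsilon))$. The least squares fit on these pieces satisfies $\sqrt{\mathrm{MSE}(\hat f)}\le(1+\epsilon)\sqrt{\mathrm{OPT}_k}+O(\rho)$.*

*Proof.* Let $f^*$ attain $\mathrm{OPT}_k$. In both cases $\|\mathbf y-\hat f\|^2\le(1+\epsilon_1)\|\mathbf y-f^*\|^2$, with $\epsilon_1=0$ in the first case and $\epsilon_1=\min\{\epsilon,1/n\}$ in the second.

The function $\hat f-f^*$ has at most $2k$ pieces. Such functions lie in a union of at most $(en/k)^{2k}$ subspaces, each of dimension at most $2kr$. Apply Fact 6 to these subspaces and to $\mathbb R^n$. By a union bound, with probability $1-\delta$ there is a $\zeta=O(\rho\sqrt n)$ such that
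$$\langle\xi,\hat f-f^*\rangle\le\zeta\|\hat f-f^*\|\qquad\text{and}\qquad2\|\xi\|^2/n\le\zeta^2 .$$

Write $a=\|\hat f-f\|$ and $b=\|f^*-f\|$. Expanding the squares and using $\|\mathbf y-f^*\|^2\le2b^2+2\|\xi\|^2$, we obtain
$$a^2\le(1+2\epsilon_1)b^2+2\zeta(a+b)+\zeta^2 .$$
Thus $(a-\zeta)^2\le((1+\epsilon_1)b+\zeta)^2+\zeta^2$, and so $a\le(1+\epsilon_1)b+3\zeta$. Divide by $\sqrt n$. ∎

The tradeoff in the second part cannot be improved, even if we allow a far larger noise term.

**Theorem 19.** *Assume Conjecture 2, and fix $k\ge3$, $\alpha\in(1,2]$, $\gamma>0$, and an integer $c\ge0$. No estimator with $k$ pieces and running time $n^{\alpha-\gamma}\mathrm{poly}(d)$ satisfies*
$$\sqrt{\mathrm{MSE}(\hat f)}\le(1+n^{-\alpha})\sqrt{\mathrm{OPT}_k}+\sigma n^c$$
*with probability $2/3$ on all instances. This holds even for uniform $\pm1$ noise, with $\mathbf X$ and $f$ taking integer values of magnitude $n^{O(1)}$.*

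*Proof.* Let $(\mathbf X,\mathbf y^0)$ be the instance of Theorem 11. Its design points are distinct, so we can define $f=n^{c+3}\mathbf y^0$ on them. Add random signs, so that $\sigma=1$, and run the estimator. With probability $2/3$,
$$\|n^{-c-3}\hat f-\mathbf y^0\|\le(1+n^{-\alpha})\sqrt{E_k}+n^{-5/2},$$
where $E_k$ refers to $\mathbf y^0$.

The proof of Theorem 10 shows that $E_k\ge Z-1/2\ge1$. Hence $n^{-c-3}\hat f$ is a $(1+8n^{-\alpha})$-approximation. After enlarging the constant in the choice of $n$, Theorem 10 recovers a furthest pair. This contradicts Conjecture 2 as before. ∎
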